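# Which Supports Determine a Dictionary? Exact Criteria and Hardness for Pinned Subspace-Incidence Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when the supports of sparsely represented data in $\mathbb R^d$ generically admit a dictionary, and when they determine it locally. For sparsity $s$, Sitharam, Tarifi and Wang stated that a sparsity count on the support hypergraph answers both questions. We show that neither this count nor its later refinement is sufficient, even for data in general position.

We then determine the generic rank of the rigidity matrix exactly, in every dimension, for $s=2$ and for $s=d-1$. For $s=2$ the count needs a correction term: the number of trees that split off when one vertex is deleted. Both ranks can be computed in deterministic polynomial time.

Between these extremes we prove a barrier. For each fixed pair with $d\ge7$ and $3\le s\le d-3$, recognizing minimal rigidity is at least as hard as identity testing for arithmetic formulas. The same holds for $s=d-2$ when $d$ is part of the input.

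## 1 Introduction

In dictionary learning one factors a data matrix as $X=D\Theta$, where $D=[v_1\dots v_n]$ has $d$ rows and each column of $\Theta$ has $s<d$ nonzero entries. The supports of these columns form a hypergraph on the dictionary vectors. We consider the version in which this hypergraph is known.

**Problem 1 (Fitted Dictionary Learning [1]).** Given an $s$-uniform hypergraph $H=(V,E)$, possibly with repeated edges, and a vector $x_e\in\mathbb R^d$ for each $e\in E$, find vectors $(v_i)_{i\in V}$ with $x_e\in\langle v_i:i\in e\rangle$ for all $e$.

The $x_e$ are called *pins*. Informally, $H$ is *independent* if generic pins admit a solution, and *rigid* if a generic solution is locally unique up to scaling.

### 1.1 Review: counting conditions

The main theorem of [1] states that $H$ is independent if

$$(d-s)|E'|\le(d-1)|V'|\quad\text{for all subgraphs }(V',E'),\tag{1}$$

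and minimally rigid exactly when, in addition, equality holds for $H$ itself. Frameworks on which a certain polynomial, the *pure condition*, vanishes are set aside.

The sequels [2, 3] allow non-uniform hypergraphs and add a condition on decompositions into map-graphs. They note that the pure condition vanishes when fewer than $d$ vertices carry more pins than vertices. Theorem 12 of [3], the strongest earlier statement we know, excludes this by assuming that the pins are in general position. Identifiability with unknown supports, as studied in [4], is a different question.

These conditions do not suffice.

**Example 1.** Let $d=4$, $s=2$ and $H=K_{2,6}$, with hubs $a,b$. Condition (1) holds, with equality for $H$. Any four edges can be matched to distinct vertices, so the pins of a generic framework are in general position.

The extra condition of [2, 3] also holds. Colour the two edges at the $t$-th non-hub vertex by $t$ and $t+1$ modulo 3. The complements of the colour classes are three map-graphs (here, connected spanning graphs with one cycle), and they use each edge twice.

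However, the two pins at a non-hub vertex span a line of $\mathbb P^3$ that meets the line $v_av_b$. Six generic lines have no common transversal. So generic pins admit no dictionary, and the pure condition vanishes identically.

The earlier proofs assume that the terms of a Laplace expansion do not cancel. They can cancel, because their coefficients depend on the same dictionary vectors. The problem is therefore to decide for which hypergraphs the pure condition is a nonzero polynomial.

## 2 Contributions

**For dictionary learning:**

- We characterize generic existence and local uniqueness for $s=2$ in every dimension (Theorem 1).
- We do the same for $s=d-1$ (Theorem 2).
- In both cases the criteria can be tested in deterministic polynomial time (Corollary 3).

**For combinatorial rigidity:**

- Theorems 1 and 2 give the whole rank function, and so the number of degrees of freedom of every such system.
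- For all other $s\ge3$, apart from the boundary cases listed below, minimal rigidity encodes polynomial identity testing (Theorem 4).

## 3 Classification by dimension and sparsity

The case $s=1$ is trivial. The others are as follows.

| Parameters | Generic minimal rigidity |
|---|---|
| $s=2$, $d\ge3$ | characterized; polynomial time |
| $s=d-1$ | characterized; polynomial time |
| $3\le s\le d-3$, $d\ge7$ | at least as hard as formula identity testing, for each fixed pair |
| $s=d-2\ge3$ | at least as hard as formula identity testing if $d$ is input; open for fixed $d$ |
| $(d,s)=(6,3)$ | open |

## 4 Main Results

### 4.1 Frameworks and their linearization

A *framework* on $H$ consists of vectors $v_i\in\mathbb R^d$ and scalars $\theta_{ie}$ for $i\in e$. Its pins are $x_e=\sum_{i\in e}\theta_{ie}v_i$. Unless we say otherwise, all parameters are *generic*, that is, algebraically independent over $\mathbb Q$. Specializing parameters can only lower the rank of a matrix.

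Write $\langle v_A\rangle=\langle v_i:i\in A\rangle$. A *motion* is a family $w_i\in\mathbb R^d/\langle v_i\rangle$ with

$$\sum_{i\in e}\theta_{ie}w_i\in\langle v_e\rangle\qquad(e\in E).\tag{2}$$

For a subspace $M\ni v_i$, we write $w_i\in M$ to mean $w_i\in M/\langle v_i\rangle$.

Let $N_e$ be the space of covectors vanishing on $\langle v_e\rangle$. The rows of (2) belonging to $e$ form the space

$$R_e=\Big\{w\mapsto h\Big(\sum_{i\in e}\theta_{ie}w_i\Big):h\in N_e\Big\}$$

of dimension $d-|e|$. This is the rigidity matrix of [1], written without coordinates. Put $\rho(F)=\dim\sum_{e\in F}R_e$. Then $H$ is

- *independent* if $\rho(E)=\sum_e(d-|e|)$;
- *rigid* if $\rho(E)=(d-1)|V|$;
- *minimally rigid* if it is both.

The Jacobian of $(D,\Theta)\mapsto D\Theta$ is

$$J(\dot v,\dot\theta)_e=\sum_{i\in e}\big(\theta_{ie}\dot v_i+v_i\dot\theta_{ie}\big).$$

Eliminating $\dot\theta$ gives

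$$\operatorname{rank}J=\rho(E)+\sum_e|e|.\tag{3}$$

So independence means that $J$ is onto, or equivalently that generic pins have a complex dictionary. Rigidity means that $\ker J$ consists of rescalings. By the constant rank theorem, as in [5], this is local uniqueness up to scaling.

### 4.2 Statements

Let $G=(V,E)$ be a multigraph. A *cluster* is a connected edge set that contains a cycle; two parallel edges count as a cycle. An *apex tree* of a cluster $F$ is a pair $(a,T)$, where $a\in V(F)$ and $T$ is a component of $(V(F),F)-a$ that is a tree. A single vertex counts as a tree. Let $\tau(F)$ be the number of apex trees, and put

$$f(F)=(d-1)|V(F)|-\tau(F).$$

**Theorem 1 (Main Theorem).** *Let $s=2$ and $d\ge3$. Then*

$$\rho(E)=\min\Big\{(d-2)|F_0|+\sum_{k\ge1}f(F_k)\Big\},$$

*where the minimum is over partitions of $E$ into a possibly empty set $F_0$ and any number of clusters $F_1,F_2,\dots$. In particular, $G$ is independent if and only if*

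$$(d-2)|F|\le(d-1)|V(F)|-\tau(F)\quad\text{for every cluster }F.$$

*It is minimally rigid if and only if, in addition, $(d-2)|E|=(d-1)|V|$.*

In Example 1, deleting either hub leaves a star. So $\tau=2$, and the rank is at most 22 rather than 24.

**Theorem 2 (Hyperplanes).** *Let $s=d-1$. A set $F\subseteq E$ is independent if and only if one can choose a tail $t(e)\in e$ for each $e\in F$ so that every nonempty set $I$ of edges with a common tail satisfies*

$$|I|+\Big|\bigcap_{e\in I}e\Big|\le d.\tag{4}$$

*The rank $\rho(E)$ is the largest size of such a set.*

**Corollary 3.** *For $s=2$ and for $s=d-1$, the rank $\rho(E)$ can be computed deterministically in time polynomial in $|V|$, $|E|$ and $d$.*

An *arithmetic formula* is an expression built from variables and the constants $0,\pm1$ by addition and multiplication.

**Theorem 4 (Hardness).**

*(a) Fix $d\ge7$ and $3\le s\le d-3$. From an arithmetic formula $\phi$ one can construct, in deterministic polynomial time, an $s$-uniform hypergraph with $(d-s)|E|=(d-1)|V|$ that is minimally rigid in $\mathbb R^d$ if and only if $\phi$ is not the zero polynomial.*

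*(b) The same holds for $s=d-2$, with $d=O(|\phi|)$ chosen by the construction.*

Since the rigidity matrix of this hypergraph is square, the theorem applies equally to independence and to rigidity. A criterion such as (1) or Theorem 1 supplies short, checkable certificates of dependence. In the range of Theorem 4, any such criterion would supply short certificates for all formula identities. To our knowledge none are known; see [6] for the connection with circuit lower bounds.

## 5 Proofs

### 5.1 Two tools

We use the following form of Rado's theorem [7, 8].

**Lemma 5.** *If $r_1,\dots,r_m$ are chosen generically from subspaces $W_1,\dots,W_m$, then their span has dimension*
$$\min_{I\subseteq[m]}\Big(m-|I|+\dim\sum_{k\in I}W_k\Big).$$

In Sections 5.1–5.3, graphs may also have *loops*, meaning edges of size one. A loop counts as a cycle, and by (2) it forces $w_i=0$ at its vertex.

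**Lemma 6.** *Every cluster satisfies $\rho(F)\le f(F)$.*

*Proof.* For $y\in\mathbb R^{V(F)}$ and $e\in F$, put $(\partial y)_e=\sum_{i\in e}\theta_{ie}y_i$. The vertices of a cluster can be matched to distinct incident edges, so $\partial$ is injective. Let
$$Y_a=\{y:(\partial y)_e=0\text{ whenever }a\notin e\}.$$
The coordinate $y_a$ is unconstrained, and each tree component of $(V(F),F)-a$ has one more unknown than equations. Hence $\sum_a\dim Y_a\ge|V(F)|+\tau(F)$.

Given $y^a\in Y_a$ for each $a$, set
$$\dot v_i=\sum_av_ay^a_i,\qquad\dot\theta_{ae}=-(\partial y^a)_e\quad(a\in e).$$
Then $J(\dot v,\dot\theta)_e=\sum_{a\notin e}v_a(\partial y^a)_e=0$. If $\dot\theta=0$, then every $\partial y^a$ vanishes, and so does every $y^a$. Thus the Jacobian of $F$ has a kernel of dimension at least $|V(F)|+\tau(F)$. Now apply (3). ∎

### 5.2 Graphs without vertices of low degree

In this section $d\ge4$. A *guided system* consists of:

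- a simple graph on a set $U\subseteq V$, whose edges impose (2);
- for some vertices $i\in U$, called *guided*, a *target* $a(i)\in V\setminus\{i\}$, which imposes $w_i\in\ell_i:=\langle v_i,v_{a(i)}\rangle$.

The other vertices of $U$ are *free*. We require three properties.

- **(G1)** No edge joins a guided vertex to its target.
- **(G2)** Free vertices have degree at least 3, induce a forest, and are not targets.
- **(G3)** No free vertex has two guided neighbours with the same line $\ell_i$.

A *piece* is either an edge between two guided vertices, or a component of the forest of free vertices together with all its incident edges. Every edge lies in a piece.

**Lemma 7.** *For each piece there is a vertex $a\in V$ such that every solution satisfies $w_i\in\langle v_i,v_a\rangle$ at all vertices $i$ of the piece.*

*Proof.* Suppose first that the piece is an edge $ik$ between guided vertices. If $a(i)=a(k)$, take this vertex. Otherwise $i,k,a(i),a(k)$ are distinct by (G1). Their vectors are independent, so $w_i=w_k=0$ and any $a$ will do.

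Otherwise, view the piece as a tree by giving each edge to a guided vertex its own leaf. Root it at a free vertex $r$. Define $M_k=\ell_k$ at the leaves, and
$$M_j=\bigcap_{k\text{ child of }j}\big(M_k+\langle v_j\rangle\big)$$
at free vertices. Every solution has $w_j\in M_j$. By (G2), the only free vertices on which $M_j$ depends are those at or below $j$.

*All $M_j$ have dimension at most 2.* Argue upwards from the leaves, and take two children $k,k'$ of $j$. We have $M_k\ne M_{k'}$: for two leaves this is (G3), and if $k$ is free then $v_k\in M_k\setminus M_{k'}$. If $\dim M_j\ge3$, then $M_j=M_k+M_{k'}$ has dimension 3 and contains the generic vector $v_j$. This is impossible.

If $M_r=\langle v_r\rangle$, then $w_r=0$. Each child $k$ then has $w_k\in M_k\cap\langle v_k,v_r\rangle=\langle v_k\rangle$. Continuing downwards, $w$ vanishes on the piece.

So assume $\dim M_r=2$. Then $p_k=M_r\cap M_k$ is a projective point for each child $k$ of $r$. *These points coincide.* To see this, take any three children, numbered $1,2,3$.

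- If $p_1=p_2\ne p_3$, then $v_r\in(M_1\cap M_2)+M_3$. This space has dimension at most 3 and does not depend on $v_r$, which is impossible.
- If the three points are distinct, then $v_r\in M_k+M_{k'}$ for each pair. So $d=4$ and $M_1,M_2,M_3$ are pairwise skew lines. Their transversal $M_r$ lies on the quadric surface through them. Then so does $v_r$, which is again impossible.

Call the common point $p$. For a child $k$ of $r$, the point $p$ is the intersection of the spaces of two other children. So it does not depend on the free vertices at or below $k$. Let $j$ be such a free vertex with $p\subseteq M_j$, and let $k'$ be a child of $j$. Then $p\subseteq M_{k'}$, since otherwise $v_j\in M_{k'}+p$. By descent, $p$ lies in every $M_j$.

By (G3) the leaves carry two distinct lines. Lines spanned by pairs of generic points in $\mathbb P^{d-1}$ meet only in a shared spanning point. Hence $p=\langle v_a\rangle$ for some vertex $a$ that is not free, and $M_j=\langle v_j,v_a\rangle$ for all $j\ne a$. Finally, if $a$ is itself a leaf with parent $j$, then (2) gives $w_a\in\ell_a\cap\langle v_a,v_j\rangle=\langle v_a\rangle$. ∎

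Call $G$ *decomposable* if $\rho(E)=\rho(F)+\rho(E\setminus F)$ for some $\emptyset\ne F\subsetneq E$.

**Lemma 8.** *Suppose that $G$ is not decomposable, and that every vertex carries a loop or has degree at least 3. Then $E$ is a cluster and $\rho(E)=f(E)$.*

*Proof.* The graph is connected and is not a tree, so $E$ is a cluster. By Lemma 6, it suffices to show that the space of motions has dimension at most $\tau(E)$. We specialize (2) to a guided system.

*Step 1: initial targets.* Let $P$ be the set of vertices at which every motion vanishes, and let $U=V\setminus P$. No vertex of $U$ has a loop.

An edge from $i\in U$ to $a\in P$ says exactly that $i$ has target $a$. Call such an $i$ *grounded*. Two or more parallel edges between $i,i'\in U$ say exactly that each is the target of the other. Call $\{i,i'\}$ a *pair*. No vertex of $U$ receives two different targets, since it would then lie in $P$.

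Call the remaining edges inside $U$ *single*. The targets and the single edges cut out precisely the motions of $G$. A vertex of $U$ without a target lies on at least three single edges, and on no other edge.

To *direct* a single edge $e=ia$ from $i$ to $a$ means to set $\theta_{ae}=0$. This replaces the edge by the target $a(i)=a$, and it cannot decrease the dimension of the solution space. (Such specializations are standard; compare [1, 9].)

*Step 2: triangles.* A *triangle vertex* is a vertex of $U$ without a target that is adjacent to both members of some pair. Assign each triangle vertex to one such pair. We direct one of its two edges to that pair towards the pair, in such a way that

> (∗) every member of a pair that had a single edge keeps an undirected one.

Consider a pair $\{i,i'\}$. If at least two vertices are assigned to it, direct one to $i$ and the others to $i'$. If only $j$ is assigned, direct it to a member of the pair that has another single edge.

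Such a member exists. Suppose not, and let $F$ be the set of edges at $i$ or $i'$. Then $F$ and the nonempty set $E\setminus F$ share only the vertex $j$. The motions of $F$ allow exactly $w_j\in\Pi:=\langle v_i,v_{i'},v_j\rangle$. The motions of $E\setminus F$ allow exactly $w_j\in M$, for a subspace $M\ni v_j$ that does not depend on $v_i,v_{i'}$.

As $G$ is not decomposable, the two row spaces share a nonzero element. It is a functional of $w_j$ alone, and it vanishes on $\Pi+M$. So $\Pi+M\ne\mathbb R^d$, and genericity of $v_i,v_{i'}$ gives $\Pi\cap M=\langle v_j\rangle$. Then $j\in P$, a contradiction.

*Step 3: cycles.* Among the vertices of $U$ still without a target, choose a maximal family of vertex-disjoint cycles. Direct each of them cyclically, and call its vertices *cycle vertices*.

Let $S$ be the graph of the single edges that remain undirected. Together with the targets it satisfies (G1) and (G2). Only the two members of a pair share a line, so Step 2 gives (G3).

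*Step 4: the solutions.* Let $U'$ be the set of vertices at which some solution of this guided system is nonzero. Each $i\in U'$ has a unique vertex $a(i)\ne i$ such that all solutions have the form $w_i=y_iv_{a(i)}$. For guided $i$ this is the target, and for free $i$ it comes from Lemma 7.

Let $i\in U'$, and let $e=ik$ be an edge of $S$ with $k\ne a(i)$. By Lemma 7 we have $w_k=y_kv_{a(i)}$, and (2) becomes
$$\theta_{ie}y_i+\theta_{ke}y_k=0.$$
So $k\in U'$ and $a(k)=a(i)$. Therefore $U'$ splits into sets $T$, each of which is a component of $S-a$ on which $a(\cdot)$ has the constant value $a$.

On $T$, one value $y_i$ determines all the others. A cycle of $S[T]$ would force $y=0$, because the coefficients are generic. So $S[T]$ is a tree, and the dimension of the solution space is at most the number of sets $T$. It remains to show that each $(a,T)$ is an apex tree of $G$.

If $a\in P$, every vertex of $T$ is free or grounded. Such vertices are never targets. So every edge of $G$ at $T$ lies in $S$ or ends at $a$, as required.

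If $a\notin P$, consider a vertex of degree at most 1 in $S[T]$. It is not grounded. It is neither free nor a triangle vertex, since these have at least two $S$-neighbours other than $a$. So it is a pair member or a cycle vertex with target $a$, and there is at most one such vertex. Hence $T=\{i\}$, and by (G1) the vertex $i$ has no edge in $S$.

Cycle vertices do have an edge in $S$, so $\{i,a\}$ is a pair. By (∗), $i$ never had a single edge. Its only neighbour in $G$ is therefore $a$, and $(a,\{i\})$ is an apex tree. ∎

### 5.3 Proof of the Main Theorem

Lemma 6 and subadditivity of rank give the inequality "$\le$". For "$\ge$" with $d\ge4$, the plan is as follows.

- Allow an edge to contribute only some of its rows.
- Suppress vertices of degree two, which produces such edges.
- Return to full edges by Lemma 5, and finish with Lemma 8.

Give each edge a weight $\kappa_e\in\{0,\dots,d-|e|\}$, and let it contribute $\kappa_e$ generic rows of $R_e$. Let $\sigma(G,\kappa)$ be the dimension of the space of dependencies among these rows. We prove by induction on $|E|$ that

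$$\sigma(G,\kappa)\le\sum_{k\ge1}\big(\kappa(F_k)-f(F_k)\big)\quad\text{for some edge-disjoint clusters }F_1,F_2,\dots\tag{5}$$

The family may be empty. For loopless $G$ with full weights, (5) is the required inequality.

*Full weights.* A dependency is a family $h_e\in N_e$ with $\sum_{e\ni i}\theta_{ie}h_e=0$ at every vertex $i$. Discard isolated vertices. If a vertex lies on only one edge $e$, then $h_e=0$, and we delete $e$. If $G$ is decomposable, then $\sigma$ is additive over the two parts, and induction applies.

Suppose that a loopless vertex $j$ lies on exactly two edges, $e_1=aj$ and $e_2=bj$. The equation at $j$ says
$$h_{e_1}=\theta_{je_2}h,\qquad h_{e_2}=-\theta_{je_1}h,\qquad h(v_a)=h(v_b)=h(v_j)=0.$$
Replace $j,e_1,e_2$ by one edge $e'=\{a,b\}$. Give it the coefficients $\theta_{ae_1}\theta_{je_2}$ at $a$ and $-\theta_{be_2}\theta_{je_1}$ at $b$, adding them if $a=b$. These coefficients are generic. Since $v_j$ occurs nowhere else, $h$ ranges over a generic hyperplane of $N_{e'}$. Thus $\sigma$ is unchanged if $e'$ receives the weight $d-|e'|-1$.

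Apply induction to the new graph. If one of the resulting clusters $F'$ contains $e'$, restore $j$ to obtain a cluster $F$. Let $\varepsilon=1$ if $a=b$, and $\varepsilon=0$ otherwise. Then
$$\kappa(F)=\kappa(F')+d-1-\varepsilon.$$
Every apex tree $(z,T)$ of $F'$ gives one of $F$, where $j$ is added to $T$ if $e'$ meets $T$. If $a=b$, there is also the new apex tree $(a,\{j\})$. Hence $f(F)\le f(F')+d-1-\varepsilon$, and (5) persists.

In the remaining case, Lemma 8 gives (5) with the single cluster $E$.

*General weights.* By Lemma 5, the rank equals $\kappa(E\setminus F)+\rho(F)$ for some $F\subseteq E$. The full-weight case gives a partition of $F$ with
$$\rho(F)\ge\sum_{e\in F_0}(d-|e|)+\sum_{k\ge1}f(F_k)\ge\kappa(F_0)+\sum_{k\ge1}f(F_k).$$
This proves (5).

*The case $d=3$.* Let $h_e$ span $N_e$. The row of $e=ij$ is a generic combination of $h_e(w_i)$ and $h_e(w_j)$. Lemma 5 gives
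$$\rho(E)=\min_F\Big(|E\setminus F|+\sum_i\min\{2,\nu_F(i)\}\Big),$$
where $\nu_F(i)$ is the number of distinct neighbours of $i$ in $F$. A tree component of $F$ contributes more to the sum than its number of edges. So all components of a minimizer are clusters. In a cluster, every vertex with just one neighbour is an apex tree. Hence each component $F_k$ contributes at least $f(F_k)$. ∎

### 5.4 Proof of Theorem 2

Let $h_e$ span $N_e$. The only row of $e$ is $\sum_{i\in e}\theta_{ie}h_e(w_i)$. Each minor on the rows of $F$ is linear in each vector $(\theta_{ie})_{i\in e}$. So $F$ is independent if and only if its rows are independent for some choice of these vectors as unit vectors. Such a choice is a choice of tails, and it splits the matrix into one block per tail.

It remains to show that a family of covectors $h_e$ is independent exactly when all its nonempty subfamilies satisfy (4). Necessity is clear, since the $h_e$ with $e\in I$ vanish on $|\bigcap_{e\in I}e|$ independent vectors.

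For sufficiency we use the GM-MDS theorem [10, 11]:

> Let $n\ge d$, and let $S_1,\dots,S_d\subseteq[n]$ satisfy $|I|+|\bigcap_{k\in I}S_k|\le d$ for all nonempty $I\subseteq[d]$. Over any field with at least $n+d-1$ elements, there is a $d\times n$ matrix with all maximal minors nonzero whose $k$-th row vanishes on $S_k$.

Pad the family with empty sets, and add unused vertices if $n<d$. Take the columns of this matrix as the $v_i$. The $h_e$ are then distinct coordinate functionals up to scale, so they are independent. They are therefore also independent for generic $v_i$. ∎

### 5.5 Anchors and sliders

In Sections 5.5 and 5.6, let $s\ge3$ and $c=d-s\ge2$. A *system* is an $s$-uniform hypergraph with two further features.

- Some vertices are *anchors*. At these we put $w_i=0$ and delete the columns.
- Other vertices may carry *sliders* (the term follows [12]). An $L$-slider at $u$ is a row $h(w_u)=0$, where $h$ is generic among the covectors vanishing on $L+\langle v_u\rangle$. Here $L$ depends rationally on the anchor positions, and $\dim L\le d-3$. The slider is *plain* if $L=0$.

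A system is *square* if its matrix is square, and *regular* if that matrix is also nonsingular.

A *gadget at $u$* is a part of a system that shares only $u$ and anchors with the rest. It *imposes* a subspace $M\ni v_u$ if its rows are independent and $w\mapsto w_u$ maps its solutions bijectively onto $M/\langle v_u\rangle$. For squareness and regularity, such a gadget is equivalent to $\operatorname{codim}M$ equations defining $M$. The following rule is immediate from (2) and a dimension count.

> **Transfer rule.** Let $e=\{u,j_1,\dots,j_{s-1}\}$. Suppose that separate gadgets impose $M_t$ at $j_t$, where $M_t=\langle v_{j_t}\rangle$ for an anchor. If the sum $\langle v_u\rangle+\sum_tM_t$ is direct, then $e$ and these gadgets together impose this sum at $u$.

**Lemma 9.** *Given a square system whose sliders are all plain, one can construct, in time polynomial in its size and $d$, an $s$-uniform hypergraph with $(d-s)|E|=(d-1)|V|$ that is minimally rigid exactly when the system is regular.*

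*Proof.* Put $g=\gcd(c,d-1)$. It also divides $s-1$.

*Chains.* For each multiple $k$ of $g$ in $[0,d-1]$, there is a slider-free gadget, with its own anchors, that imposes a generic subspace of codimension $k$ through $v_u$. We call it a *$k$-chain*. Start from the empty gadget, with $k=0$, and repeat the following.

- If $k\le s-1$, add an edge consisting of $u$ and $s-1$ new anchors. The codimension becomes $k+c$.
- If $k>s-1$, move the gadget to a new vertex $j$, and add an edge consisting of $u$, $j$ and $s-2$ new anchors. The codimension becomes $k-(s-1)=k+c-(d-1)$.

Each step adds $c$ modulo $d-1$ and lands in $[1,d-1]$. So all the required values occur within $d-1$ steps.

*Replacing the sliders.* For a plain slider at $u$, take a new set $B$ of $s-2$ anchors, a further anchor $u_0$, and new vertices $u_1,\dots,u_{c-1}$. Put $u_c=u$, and replace the slider by the edges $\{u_{t-1},u_t\}\cup B$ for $1\le t\le c$.

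For $0<t<c$, the $s-2$ columns that move $u_t$ along the vectors of $B$ are zero. Call them *idle*. With the idle columns deleted, the transfer rule in $\mathbb R^d/\langle v_B\rangle$ shows that the path imposes $\langle v_B,v_{u_0},\dots,v_{u_c}\rangle$. This is a generic hyperplane through $v_u$, as the slider was.

*Absorbing the idle columns.* Take $g$ disjoint copies of the resulting system. Let $u^1,\dots,u^g$ be the copies of one inner path vertex, with anchor sets $B^1,\dots,B^g$. Add $s-2$ edges. Each consists of $u^1,\dots,u^g$, a new vertex carrying an $(s-1+g)$-chain, and $s-1-g$ new anchors. After the chain is eliminated, the $t$-th edge leaves the $g$ equations
$$\sum_l\theta_{t,l}\,w_{u^l}\in\Phi_t,$$
where $\Phi_t$ is a generic subspace of codimension $g$ through $v_{u^1},\dots,v_{u^g}$.

These $g(s-2)$ rows are nonsingular on the $g(s-2)$ idle columns of $u^1,\dots,u^g$. To see this, specialize as follows.

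- Let the $v_{u^l}$ and vectors $b_r$, for $r\in\mathbb Z/(s-1)$, be part of a basis. This is possible since $g+s-1\le d$.
- Place $B^l$ at $b_{l+1},\dots,b_{l+s-2}$.
- Define $\Phi_t$ by the vanishing of the coordinates of $b_{1+t},\dots,b_{g+t}$.

The entry in row $(t,l)$ and column $(t',l')$ is then $\theta_{t,l'}$ if $t+l\equiv t'+l'$, and zero otherwise. So the matrix has one square block for each residue, and the entries of a block are distinct indeterminates.

Do this for every inner path vertex. The idle columns vanish in all the old rows, so the whole matrix is block triangular. It is nonsingular exactly when the original system is regular.

*Removing the anchors.* A $(d-1)$-chain, together with the vertex at which it sits, is a regular system. Let it have $\alpha$ anchors. Take $K>\alpha$ copies, and identify the anchors of each copy with the base vertices of $\alpha$ distinct other copies. Setting the coefficients at these former anchor incidences to zero gives a block diagonal matrix with nonsingular blocks. So we obtain a minimally rigid hypergraph with at least $K$ vertices.

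Choose $K$ large enough, and identify the anchors of our system with distinct vertices of this hypergraph. The rigidity matrix of the union is block triangular, which proves the lemma. ∎

The next lemma simplifies sliders. A *point* is a one-dimensional subspace.

**Lemma 10.** *In each case below, an $L$-slider in a square system can be replaced by one edge and at most $2d$ sliders of the listed types, without affecting squareness or regularity.*

1. *$L=\langle v_A\rangle$ for a set $A$ of anchors with $1\le|A|\le d-3$. The new type is $\langle v_{A'}\rangle$, where $A'\subset A$ has size $\max\{0,|A|-s+2\}$.*
2. *$c\ge3$ and $L=p_1+p_2$ for distinct points $p_1,p_2$. The new types are $p_1$ and $p_2$.*
3. *$c\ge3$, $d\ge7$, and $L=L_1\cap L_2$ is a point, where either $L_1+L_2\ne\mathbb R^d$ or $(\dim L_1,\dim L_2)=(4,d-3)$. The new types are $L_1$, $L_2$ and $0$.*

*Proof.* Let the slider sit at $u$, with covector $h$. The determinant of the system is $h(y)$, for a vector $y$ that depends only on the other parameters. So the system is regular exactly when $y\notin L+\langle v_u\rangle$.

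It suffices to give a gadget imposing a hyperplane $\Phi\supseteq L+\langle v_u\rangle$ that avoids any given $y\notin L+\langle v_u\rangle$ when the new parameters are generic. In each case we fill the new edge up to size $s$ with new anchors, and apply the transfer rule.

1. Use an edge containing $u$, a new vertex $j$, and $A\setminus A'$. Put $s$ sliders of type $\langle v_{A'}\rangle$ at $j$. Since $|A'|\le c-1$, they impose a generic $c$-dimensional space through $\langle v_j,v_{A'}\rangle$. Then $\Phi$ is a generic hyperplane through $L+\langle v_u\rangle$.

2. Use an edge containing $u$ and new vertices $j,j'$. At $j$, use $d-2$ sliders of type $p_1$ to impose $p_1+\langle v_j\rangle$. At $j'$, use $s+1$ sliders of type $p_2$ to impose a generic $(c-1)$-dimensional space through $p_2+\langle v_{j'}\rangle$. Again $\Phi$ is generic through $L+\langle v_u\rangle$.

3. Use an edge containing $u$ and new vertices $j,j'$. Put
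$$M=(L_1+\langle v_j\rangle)\cap(L_2+\langle v_j\rangle).$$
Its dimension $\mu$ is 2 if $L_1+L_2\ne\mathbb R^d$, and 3 otherwise. Impose $M$ at $j$ by $d-1-\dim L_1$ sliders of type $L_1$ and $\dim L_1+1-\mu$ sliders of type $L_2$. At $j'$, use plain sliders to impose a generic space of dimension $c+1-\mu\ge1$. Then $\Phi$ is spanned by $v_u$, $M$ and $d-2-\mu$ generic vectors.

   If $\mu=2$, then $M=L+\langle v_j\rangle$, and $\Phi$ is generic as before.

   If $\mu=3$, write $v_j=q_1+q_2$ with $q_t$ generic in $L_t$. Then $M=L+\langle q_1,q_2\rangle$. The 3-dimensional space $L+\langle v_u,y\rangle$ does not contain $L_1$, so it misses $q_1$. The 4-dimensional space $L+\langle v_u,y,q_1\rangle$ does not contain $L_2$, because $\dim L_2\ge4$ and $v_u\notin L_2$. So it misses $q_2$. Hence $y\notin M+\langle v_u\rangle$, and therefore $y\notin\Phi$. ∎

### 5.6 Proof of Theorem 4

Let $\phi$ have $N$ variables.

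**Part (a).** By Brent's depth reduction [13], we may replace $\phi$ in polynomial time by an equivalent formula of depth $O(\log|\phi|)$.

Take anchors at four points $a_1,\dots,a_4$, and further disjoint sets $A_0,\dots,A_N$ of $d-3$ anchors each. Define
$$p_k=(a_1+a_2+a_3+a_4)\cap\langle v_{A_k}\rangle,\qquad q_k=(p_k+a_4)\cap(a_1+a_2+a_3).$$
The $q_k$ are independent generic points of the projective plane $a_1+a_2+a_3$. Choose affine coordinates in this plane with origin $a_1$, with $a_2,a_3$ at infinity on the axes, and with $q_0=(1,1)$. The first coordinates $t_1,\dots,t_N$ of $q_1,\dots,q_N$ are algebraically independent.

We now use von Staudt's classical constructions. Encode a number $\alpha$ by the point $[\alpha]=(\alpha,\alpha)$.

- Horizontal lines, vertical lines and the diagonal convert the two points $[\alpha],[\beta]$ into $(\alpha,\beta)$, and back.
- The line through $(0,0)$ and $(1,\alpha)$ meets the line at infinity in the point of slope $\alpha$.
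- The line joining that point to $(0,\gamma)$ meets the vertical through $[\beta]$ in $(\beta,\alpha\beta+\gamma)$. This gives sums and products.
- The line of slope 1 through $(1,0)$ meets the second axis in $(0,-1)$.

For all values of $\alpha,\beta,\gamma$, each step joins two distinct points or intersects two distinct lines of the plane. So $[\phi(t)]$ is obtained from spans of anchors by an expression of depth $O(\log|\phi|)$ whose operations are all covered by Lemma 10.

Start with one non-anchor vertex carrying $d-2$ sliders of type $[\phi(t)]$ and one slider of type $[0]$. This system is square. It is regular exactly when the two points differ, that is, when $\phi$ is a nonzero polynomial.

Apply Lemma 10 until all sliders are plain. This takes $O(\log|\phi|)+d$ rounds, and each round multiplies the number of sliders by at most $2d$. The replacements depend only on the shape of the expression, not on its values. For fixed $d$ the construction takes polynomial time, and Lemma 9 completes the proof.

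**Part (b).** Here $c=2$. We build a rooted tree of $O(|\phi|)$ non-anchor vertices, called *nodes*. Choose $d=O(|\phi|)$ so that $s=d-2$ exceeds both $N+5$ and the number of nodes.

Take a set $A$ of $d-2$ anchors, including anchors named $1,2,3,4,z_0,\dots,z_N$. Each node $j$ is assigned a set $A_j\subseteq A$ of size at most 5. Sliders of type $\langle v_{A_j}\rangle$ impose $\langle v_j,v_{A_j}\rangle$ at $j$. So we may write $w_j=\sum_{a\in A}y^j_av_a$, with $y^j_a=0$ for $a\notin A_j$.

Some nodes are *marked*. Extend the set of marked nodes by new anchors to an $s$-set $Z$, and include one copy of the edge $Z$ for each marked node. The coefficients are generic, so these edges are equivalent to $w_j\in\langle v_Z\rangle$ for each marked $j$. This is two equations per marked node.

Let $\xi_k$ be a nonzero covector vanishing on $\langle v_Z,v_{z_k}\rangle$. Rescale $v_1,\dots,v_4$ so that $\xi_0(v_p)=1$ for $p\le4$. The numbers $t_k=-\xi_k(v_1)/\xi_k(v_2)$, for $1\le k\le N$, are algebraically independent, because the $v_{z_k}$ are generic. If $j$ is marked and $A_j\setminus\{1,2,3,4\}=\{z_k\}$, its two equations determine $y^j_{z_k}$ and require
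$$\sum_{p\le4}\xi_k(v_p)\,y^j_p=0.$$

To attach a child $j$ to its parent $u$ *at $(p,q)$*, add the edge $\{u,j\}\cup(A\setminus\{p,q\})$. It says that $(y^u_p,y^u_q)$ is a fixed nonzero multiple of $(y^j_p,y^j_q)$.

A tree *computes $\beta$ at $(p,q)$* if it has one more unknown than equations, and its solution space is spanned by a solution with $(y_p,y_q)=(1,\beta)$ at the root. Let $\{p,q,r,r'\}=\{1,2,3,4\}$. The equations above give the following gates.

| $A_j$ | marked | children compute | output at $(p,q)$ |
|---|---|---|---|
| $\{p\}$ | no | none | $0$ |
| $\{p,q,z_0\}$ | yes | none | $-1$ |
| $\{1,2,z_k\}$ | yes | none | $t_k$, for $(p,q)=(1,2)$ |
| $\{p,q,r\}$ | no | $\beta$ at $(p,r)$, $\gamma$ at $(r,q)$ | $\beta\gamma$ |
| $\{p,q,r,r',z_0\}$ | yes | $\beta$ at $(p,r)$, $\gamma$ at $(p,r')$ | $-(1+\beta+\gamma)$ |

Multiplication by $-1$ changes the sign and one index of the position. The three steps $(p,q)\to(p,r)\to(p,r')\to(p,q)$ change only the sign. So a bounded number of nodes moves a value to any position, with either sign. Writing $\beta\oplus\gamma=1+\beta+\gamma$, we also have
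$$\beta+\gamma=(\beta\oplus\gamma)\oplus\big(-(1\oplus0)\big).$$
Hence a tree with $O(|\phi|)$ nodes computes $\phi(t)$ at $(1,2)$.

Add a slider of type $\langle v_{A\setminus\{2\}}\rangle$ at the root. It says $y_2=0$. The system is now square, and it is regular exactly when $\phi(t)\ne0$. Two rounds of Lemma 10(1) make all sliders plain, and Lemma 9 applies. ∎

## 6 Algorithms

This section proves Corollary 3.

**(1) Lines.** We adapt an idea that van Dobben de Bruyn and Tyomkyn [14] used for bar-joint frameworks in three dimensions. It rests on two results about the algebra $\mathcal A=\mathbb Q\langle v\rangle\otimes\mathbb Q\langle\theta\rangle$. In this algebra the coordinates of the $v_i$ commute with the $\theta_{ie}$, but variables of the same kind do not commute.

- Klep, Vinnikov and Volčič [15] embed $\mathcal A$ in a skew field $\mathcal K$. Over $\mathcal K$, every matrix with entries in $\mathcal A$ has rank at least that of any of its homomorphic images over a skew field.
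- Arvind, Chatterjee and Mukhopadhyay [16] compute the rank over $\mathcal K$ in deterministic polynomial time, for matrices of linear forms with coefficients $0,\pm1$.

Every entry of $J$ is zero or a variable. So it suffices to show that $\operatorname{rank}_{\mathcal K}J=\rho(E)+2|E|$. The inequality "$\ge$" follows from the first result and (3).

For the converse, the proof of Lemma 6 remains valid over $\mathcal K$, with kernels regarded as right vector spaces. It uses only that each $\theta_{ie}$ commutes with the coordinates of each $v_a$, and that $\partial$ is injective. The latter follows from the first result. So the rows of $J$ belonging to a cluster $F$ have rank at most $f(F)+2|F|$ over $\mathcal K$. The rows belonging to $F_0$ have rank at most $d|F_0|$. Summing over an optimal partition in Theorem 1 gives "$\le$".

**(2) Hyperplanes.** By Section 5.4, $\rho$ is the rank function of a union of matroids, one for each vertex $i$. The matroid at $i$ is represented by the $h_e$ with $e\ni i$. To test a set for independence in it, check (4) by minimizing the submodular function $I\mapsto-|I|-|\bigcap_{e\in I}e|$ over the subsets containing a given edge, once for each edge. Submodular minimization and matroid union both run in polynomial time [17]. ∎

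## 7 Conclusion

The count (1) does not characterize generic rigidity of pinned subspace-incidence systems. For lines, apex trees account for the whole discrepancy, in every dimension. For hyperplanes, the exact condition is (4). For $d\ge7$ and $3\le s\le d-3$, an efficient exact criterion would derandomize identity testing for formulas. So would one that covers $s=d-2$ uniformly in $d$.

We have not settled the individual pairs $(d,d-2)$ with $d\ge5$, or the pair $(6,3)$. Our results concern local uniqueness, and we do not characterize global uniqueness.

## References

[1] M. Sitharam, M. Tarifi, M. Wang, *An incidence geometry approach to dictionary learning*, arXiv:1402.7344.

[2] M. Wang, M. Sitharam, *Combinatorial rigidity and independence of generalized pinned subspace-incidence constraint systems*, arXiv:1503.01837.

[3] M. Sitharam, M. Tarifi, M. Wang, *Combinatorial rigidity of incidence systems and application to dictionary learning*, arXiv:1603.04109.

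[4] J. E. Cohen, N. Gillis, *Identifiability of complete dictionary learning*, arXiv:1808.08765.

[5] L. Asimow, B. Roth, *The rigidity of graphs*, Trans. Amer. Math. Soc. 245 (1978).

[6] V. Kabanets, R. Impagliazzo, *Derandomizing polynomial identity tests means proving circuit lower bounds*, Comput. Complexity 13 (2004).

[7] R. Rado, *A theorem on independence relations*, Quart. J. Math. 13 (1942).

[8] L. Lovász, *Flats in matroids and geometric graphs*, in Combinatorial Surveys, Academic Press, 1977.

[9] N. White, W. Whiteley, *The algebraic geometry of motions of bar-and-body frameworks*, SIAM J. Algebraic Discrete Methods 8 (1987).

[10] S. Lovett, *MDS matrices over small fields: a proof of the GM-MDS conjecture*, arXiv:1803.02523.

[11] H. Yildiz, B. Hassibi, *Optimum linear codes with support-constrained generator matrices over small fields*, IEEE Trans. Inform. Theory 65 (2019).

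[12] I. Streinu, L. Theran, *Slider-pinning rigidity: a Maxwell–Laman-type theorem*, Discrete Comput. Geom. 44 (2010).

[13] R. P. Brent, *The parallel evaluation of general arithmetic expressions*, J. ACM 21 (1974).

[14] J. van Dobben de Bruyn, M. Tyomkyn, *A deterministic polynomial time algorithm for generic rigidity in 3 dimensions*, arXiv:2612.38174.

[15] I. Klep, V. Vinnikov, J. Volčič, *Multipartite rational functions*, Doc. Math. 25 (2020).

[16] V. Arvind, A. Chatterjee, P. Mukhopadhyay, *Trading determinism for noncommutativity in Edmonds' problem*, arXiv:2404.07986.

[17] A. Schrijver, *Combinatorial Optimization*, Springer, 2003.
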